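# Permutation-Invariant Graph Partitioning: How Many Partitions Can Replace Structural Interactions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Partitioning Neural Networks (GPNNs) colour a graph by a permutation-invariant partition and then learn interactions on the edges between parts, on all edges, or on all vertex pairs. Hevapathige and Wang showed that expressivity does not decrease along these three variants. We prove that it strictly increases for every partitioning scheme that uses at most $2^{(1/2-\varepsilon)n}$ part indices on $n$-vertex graphs, whatever its computational cost. We also determine when partitioning can make the three variants equivalent: $2^{(1+o(1))n}$ indices suffice, and the constant $1$ is optimal. The upper bound rests on a count of graphs with a prescribed number of vertex orbits, which extends a recent result of Su and Xia beyond the vertex-transitive case.

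## 1 Introduction

Message-passing Graph Neural Networks (GNNs) distinguish no more graphs than the Weisfeiler–Leman test, 1-WL (Xu et al., 2019; Morris et al., 2019). Two common remedies are to precompute structural vertex features and to learn embeddings of vertex pairs. The GPNNs of Hevapathige and Wang (2023) combine them. A permutation-invariant colouring $\lambda$ partitions the graph. The model then updates the edges between parts ($\star$), all edges ($\diamond$), or all pairs ($\dagger$). Their main theorem is that, for every $\lambda$,

$$\lambda\text{-GPNN}^{\star}\sqsubseteq\lambda\text{-GPNN}^{\diamond}\sqsubseteq\lambda\text{-GPNN}^{\dagger}.$$

These inclusions leave open whether the more expensive variants are needed. A well-chosen or learned partition might make the cheapest variant as expressive as the other two.

**Present work.** We answer this question in terms of the number $k(n)$ of part indices available on $n$-vertex graphs. Logarithms are to base 2.

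- **Strict hierarchy:** Both inclusions are strict for every scheme with $\log k(n)\le(1/2-\varepsilon)n$ for large $n$.
- **Sharp threshold:** The first inclusion stays strict up to $\log k(n)=(1-\varepsilon)n$. For some scheme with $\log k(n)=(1+o(1))n$, all three variants distinguish all non-isomorphic graphs.
- **Graph enumeration:** At most $2^{(r+1)n/2+o(rn)}$ graphs on $n$ vertices have exactly $r$ vertex orbits, uniformly in $r$.

## 2 Related Work

**GNNs beyond 1-WL.** With the trivial partition, GPNN$^\diamond$ resembles the edge-based test of Barceló et al. (2025), which lies strictly between 1-WL and 3-WL. GPNN$^\dagger$ resembles the local folklore tests of Zhang et al. (2023). Specific vertex features, such as subgraph and homomorphism counts, have also been analysed (Bouritsas et al., 2022; Barceló et al., 2021). A separating pair for one choice of features does not settle our question, because a scheme with only two indices can distinguish any prescribed pair of non-isomorphic graphs.

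**Symmetric graphs.** It is well known that invariant features are constant on vertex-transitive graphs. Verbitsky and Zhukovskii (2023) canonise random circulant graphs by counting walks. Our lower bounds also use random Cayley graphs. We plant outliers in them and use these as landmarks, in the spirit of Babai et al. (1980).

**Enumeration.** Babai and Sós (1985) bounded the number of vertex-transitive graphs by $2^{O(n\log^2n)}$, and Pyber (1993) obtained $2^{O(n\log n)}$; see Xia and Zheng (2026). Su and Xia (2026) proved that minimally transitive groups have $2^{o(n)}$ orbital partitions up to isomorphism. This gives the case $r=1$ of our enumeration bound.

A partitioning scheme must handle every $r$, and the structures on the separate orbits do not determine the structure between them. We therefore extend the method of Su and Xia to intransitive groups. Appendix B identifies the ideas taken from their work and gives a full proof.

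## 3 Graph Partitioning Scheme

**Definition 3.1 (Partition Colouring).** A *partition colouring with $k(n)$ indices* assigns to each $n$-vertex simple graph $G$ a map $\lambda_G:V(G)\to\{1,\dots,k(n)\}$ such that $\lambda_H\circ\varphi=\lambda_G$ for every isomorphism $\varphi:G\to H$. The parts are the induced subgraphs $G[\lambda_G^{-1}(j)]$, which may be empty.

This is the notion of Hevapathige and Wang, with the number of indices allowed to depend on $n$. Equivalently, $\lambda$ is an arbitrary invariant vertex feature of $\log k(n)$ bits.

Every partition colouring is constant on the orbits of $\operatorname{Aut}(G)$. A graph with few orbits therefore carries few distinct colours. The next theorem shows that there are correspondingly few such graphs. Write

$$\eta(n)=\frac{n(\log\log n)^2}{\sqrt{\log n}}=o(n).$$

**Theorem 3.2.** *Up to isomorphism, at most $2^{(r+1)n/2+O(r\eta(n))}$ graphs on $n$ vertices have exactly $r$ vertex orbits. The implied constant is absolute.*

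## 4 GNN Architecture

We use the setting of the original expressivity analysis: radius one, injective update and aggregation functions, and sufficiently many layers. Embeddings can then be regarded as formal tuples and multisets.

Let $N[v]=N(v)\cup\{v\}$. Starting from $\gamma^{(0)}_v=\lambda(v)$ and $\alpha^{(0)}_{vu}=(\lambda(v),\mathbf 1[vu\in E(G)],\lambda(u))$, the model computes

$$
\begin{aligned}
\beta_v^{(t+1)}&=\big(\gamma_v^{(t)},\{\!\{\gamma_u^{(t)}:u\in N(v)\}\!\}\big),\\
\alpha_{vu}^{(t+1)}&=\big(\alpha_{vu}^{(t)},\{\!\{(\alpha_{vw}^{(t)},\alpha_{uw}^{(t)}):w\in N[v]\}\!\}\big)\quad\text{for active }(v,u),\\
\gamma_v^{(t+1)}&=\{\!\{(\lambda(u),\beta_u^{(t+1)},\alpha_{vu}^{(t+1)}):u\in N[v]\}\!\}.
\end{aligned}
$$

The *active* pairs are the edges with differently coloured ends for $\star$, all edges for $\diamond$, and all pairs for $\dagger$. Other pairs keep their initial embeddings.

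A variant *distinguishes* two graphs if their multisets $\{\!\{\gamma_v^{(t)}\}\!\}$ differ for some $t\ge0$. It is *complete* if it distinguishes all non-isomorphic graphs. We write $A\sqsubseteq B$ if $B$ distinguishes every pair that $A$ does, and $A\sqsubset B$ if in addition the converse fails.

## 5 Expressivity Analysis

We consider two questions: (1) How much information does each interaction type add? (2) How much information can a partition supply? All proofs are in the Appendix.

The first lemma shows that each interaction type can add a linear number of bits, even on vertex-transitive graphs.

**Lemma 5.1.** *For each large power of two $q$, there are a set $\mathcal S$ of size $2^{q-O(\sqrt q\log^3q)}$ and connected vertex-transitive graphs $G_S,H_S$ $(S\in\mathcal S)$, of orders $q$ and $2q$, with the following properties. For $S\ne S'$, when all vertices receive one common colour:*

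1. *$G_S$ and $G_{S'}$ are distinguished by GPNN$^\diamond$ but not by GPNN$^\star$;*
2. *$H_S$ and $H_{S'}$ are distinguished by GPNN$^\dagger$ but not by GPNN$^\diamond$.*

In the other direction, Theorem 3.2 lets us distribute a description of any graph among its orbits.

**Lemma 5.2.** *There is a partition colouring with $\log k(n)\le n+O(\eta(n))$ whose multiset of vertex colours determines the graph up to isomorphism.*

Together these lemmas give our main result.

**Theorem 5.3.** *There are absolute constants $C,n_0$ such that the following hold for every partition colouring $\lambda$ with $k(n)$ indices.*

1. *If $\log k(n)\le n-C\sqrt n\log^3n$ for some power of two $n\ge n_0$, then $\lambda\text{-GPNN}^\star\sqsubset\lambda\text{-GPNN}^\diamond$.*
2. *If $\log k(n)\le n/2-C\sqrt n\log^3n$ for some power of two $n\ge n_0$, then $\lambda\text{-GPNN}^\diamond\sqsubset\lambda\text{-GPNN}^\dagger$.*

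*Conversely, there is a partition colouring with $\log k(n)\le n+O(\eta(n))$ for which all three variants are complete. Hence*

$$\min\Big\{\limsup_{n\to\infty}\frac{\log k(n)}{n}:\ \lambda\text{-GPNN}^\star\equiv\lambda\text{-GPNN}^\diamond\equiv\lambda\text{-GPNN}^\dagger\Big\}=1.$$

**Remark 5.4.** Hevapathige and Wang state that the variants coincide when $\lambda$ alone, through its vertex and pair colour counts, is at least as expressive as 3-WL. This hypothesis forces $\log k(n)\ge n-o(n)$ along powers of two. Indeed, the witnesses for part 1 have equal colour counts, while 3-WL distinguishes them because it bounds GPNN$^\diamond$ under a constant colouring.

## 6 Practical Choices of Partitioning Schemes

The degree, core, core-degree, core-onion and triangle schemes all have $O(n^2)$ indices. The hierarchy is therefore strict for each of them and for their common refinement. It is also strict for every deterministic invariant learned scheme that outputs $o(n)$ bits per vertex. No assumption on running time is involved.

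The same threshold applies to ordinary message passing. The witnesses for part 1 are regular of equal order and degree, so 1-WL initialised with $\lambda$ fails on them. Thus $(1+o(1))n$ bits of invariant features per vertex are sufficient to make 1-WL complete, and are necessary along powers of two.

## 7 Conclusion, Limitations and Future Work

The GPNN hierarchy is strict for all schemes with subexponentially many indices, and its full collapse has a sharp threshold at $2^{(1+o(1))n}$ indices.

The colouring attaining this threshold is found by exhaustive enumeration, and we do not claim that it is efficient. Its analysis uses published consequences of the classification of finite simple groups. For the second inclusion alone, we place the threshold constant in $[1/2,1]$ and leave its exact value open.

# Appendix

## A Proofs for the Expressivity Analysis

### A.1 Proof of Lemma 5.1

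**The sets.** Let $q=2^m$, and let $e_1,\dots,e_m$ be the standard basis of $X=\mathbb F_2^m$. Let $U$ be spanned by the first $\lfloor m/2\rfloor$ basis vectors and $U'$ by the rest. Put $F=U\cup U'$, so $|F|\le3\sqrt q$. For $S\subseteq X$, write $c_S(x)=|S\cap(S+x)|$.

We construct a family $\mathcal S$ of equally large sets containing $F$ such that, for all $S,S'\in\mathcal S$:

- **(a)** $c_S(e_i)=c_{S'}(x)$ implies $x=e_i$;
- **(b)** $x+F\subseteq S$ implies $x=0$.

Let $g=\lceil m\sqrt q\rceil$. For each $i$, choose $8ig$ pairs $\{y,y+e_i\}$, with all chosen pairs disjoint from each other and from $F$. This can be done greedily, since only $O(m^3\sqrt q)$ points are used. Call these pairs, and the remaining singletons outside $F$, *cells*. There are $q-O(m^3\sqrt q)$ cells. Let $S$ be the union of $F$ and a uniformly random set of cells.

For $x\neq0$, the probability that $y,y+x\in S$ is $1/2$ if $\{y,y+x\}$ is a cell. It is $1/4$ for every other pair that avoids $F$. Hence

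$$\mathbb E\,c_S(x)=q/4+4ig+O(\sqrt q),$$

where $i$ is defined by $x=e_i$, and $i=0$ if $x$ is not a basis vector.

Changing one cell changes $c_S(x)$ by at most 4. By McDiarmid's inequality, a deviation of at least $g$ has probability at most $2e^{-m^2/8}$. So, with probability $1-o(1)$, we have $|c_S(x)-q/4-4ig|<2g$ for all $x\ne0$, and $c_S(0)=|S|>q/3$. Any two such sets satisfy (a).

If $x\ne0$, then $x\notin U$ or $x\notin U'$. The corresponding coset $x+U$ or $x+U'$ meets $F$ in one point, so it meets $\Omega(\sqrt q)$ cells. Thus (b) fails with probability at most $q2^{-\Omega(\sqrt q)}$. Among the successful sets, keep those of the most frequent size. This gives $\mathcal S$.

**The graphs.** Define the Cayley graphs

$$G_S=\operatorname{Cay}(X,S\setminus\{0\}),\qquad H_S=\operatorname{Cay}(X\times\mathbb F_2,S\times\{1\}).$$

They are connected because $S$ contains $0$ and a basis.

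Under a constant colouring, GPNN$^\star$ has no active pairs. On a regular graph its output then depends only on the order and degree. It therefore does not distinguish the graphs $G_S$.

The graphs $H_S$ are triangle-free and regular of the same degree. In the update of an edge $(v,u)$, every $w\in N[v]\setminus\{v,u\}$ contributes one edge embedding and one non-edge embedding. By induction, GPNN$^\diamond$ gives the same embedding to all edges of all these graphs. It therefore does not distinguish them.

**A propagation rule.** Consider either pair of Cayley graphs, for $S$ and $S'$. The embedding $\alpha^{(t)}_{vu}$ depends only on $v+u$. Write $x\approx x'$ if, at every layer, $(0,x)$ in the first graph has the same embedding as $(0,x')$ in the second. The relation $\approx$ preserves adjacency to $0$.

The joint partition of pairs by their embeddings stabilises, so the update rule gives:

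> **(T)** If $(0,x)$ is active, $x\approx x'$ and $y\in N(0)$, then some $y'$ satisfies $y\approx y'$ and $x+y\approx x'+y'$.

Call $x$ *pinned* if $x\approx x'$ implies $x'=x$. By (T):

> **(P)** If $(0,x)$ is active, $y\in N(0)$, and both $y$ and $x+y$ are pinned, then $x$ is pinned.

If the graphs are not distinguished, the definition of $\gamma$ shows that each neighbour $y$ of $0$ has some $y'$ with $y\approx y'$. If all neighbours are pinned, this forces $S\subseteq S'$ and hence $S=S'$. It remains to pin all neighbours.

**GPNN$^\diamond$ on $G_S$.** The first update of an edge $(0,x)$ records its number $c_S(x)-2$ of common neighbours. By (a), each $e_i$ is pinned. Rule (P) and induction on Hamming weight pin all nonzero elements of $U$ and $U'$. Every element of $S\setminus F$ is a sum of two of these, so it is pinned too.

**GPNN$^\dagger$ on $H_S$.** The origin has $c_S(x)$ common neighbours with $(x,0)$ and none with $(x,1)$. Hence each $(e_i,0)$ is pinned.

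Suppose $(0,1)\approx(x,1)$. If $(y,1)\approx(x+y,1)$ and $y+e_i\in F$, apply (T) with the neighbour $(y+e_i,1)$. Since $(e_i,0)$ is pinned, we get $(y+e_i,1)\approx(x+y+e_i,1)$. Induction within $U$ and $U'$ gives $x+F\subseteq S'$, so $x=0$ by (b). Thus $(0,1)$ is pinned.

Rule (P) now pins, in order:

- all $(y,1)$ with $y\in F$, by induction on weight;
- all nonzero $(u+u',0)=(u,1)+(u',1)$, with $u\in U$ and $u'\in U'$;
- all $(s,1)=(0,1)+(s,0)$ with $s\in S\setminus\{0\}$. ∎

### A.2 Proof of Lemma 5.2

By Theorem 3.2, there is an integer $b=n+O(\eta(n))$ such that, for every $r$, at most $2^{rb}$ graphs of order $n$ have $r$ orbits. Give these isomorphism classes distinct words $(w_1,\dots,w_r)$ with $w_i\in\{0,1\}^b$.

In each class, fix a representative and an ordering of its orbits, and colour the $i$-th orbit by $(i,w_i)$. Transport this colouring to the other graphs in the class by any isomorphism. The result does not depend on the isomorphism, since the colouring is constant on orbits.

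At most $n2^b$ indices are used. The multiset of colours determines $n$, $r$ and the word, and therefore the graph. ∎

### A.3 Proof of Theorem 5.3

The non-strict inclusions are those of Hevapathige and Wang. They follow by induction on the layer. The initial embedding of a pair determines whether it is active, so each embedding in a larger variant determines the corresponding embedding in a smaller one.

Since $G_S$ and $H_S$ are vertex-transitive, $\lambda$ gives each of them a single colour. Take $q=n$ in part 1 and $q=n/2$ in part 2. For suitable $C$ and $n_0$, the hypothesis gives $k(n)<|\mathcal S|$. Two graphs in the relevant family then receive the same colour, and Lemma 5.1 gives strictness.

With the colouring of Lemma 5.2, every variant is complete already at layer zero. This and part 1 give the stated minimum. ∎

## B Proof of Theorem 3.2

An *orbital* of a permutation group is an orbit on ordered pairs. The indicator matrices of the orbitals form a basis of the algebra of matrices commuting with the group, and this algebra determines the orbitals. A group is *orbit-minimal* if no proper subgroup has the same orbits.

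We take the following strategy from Su and Xia (2026). Describe a normal subgroup through the kernels of its irreducible constituents, treat small and large quotients separately, and count the invariant ways of identifying these quotients. Lemmas B.2–B.4 are variants of lemmas in their Section 3.

With several orbits, one normal subgroup must serve all of them, and blocks of very different sizes may share a constituent. Lemma B.5 and Steps 3–5 of Proposition B.6 deal with these difficulties.

### B.1 Cited results

Besides textbook group theory and cohomology (Dixon and Mortimer, 1996; Brown, 1982), we use the following. All implied constants are absolute.

- **(F1)** An orbit-minimal group of degree $n$ is generated by at most $\log n$ elements (Lovász; see Pyber, 1993, Theorem 1.5, and Xia and Zheng, 2026, Theorem 3.2).
- **(F2)** A finite group $F$ has $O(|F|^{3/2})$ maximal subgroups (Liebeck et al., 2007).
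- **(F3)** A primitive group of degree $t$ not containing $A_t$ has order at most $50t^{\sqrt t}$ (Maróti, 2002). There are at most $t^{O(\log t)}$ conjugacy classes of primitive subgroups of $S_t$ (Pyber and Shalev, 1997).
- **(F4)** For $t\ge10$, a subgroup of $A_t$ of index less than $\binom t2$ contains a point stabiliser (Dixon and Mortimer, 1996, Theorem 5.2A).
- **(F5)** An antichain in $\{0,\dots,p-1\}^a$ has size $O(p^{a-1}/\sqrt a)$. A middle rank is a largest antichain (de Bruijn et al., 1951), and its size is bounded by Mattner and Roos (2008).

### B.2 Auxiliary lemmas

**Lemma B.1.** *Let $q\ge2$. A finite group $F$ has at most $|F|^{O(\log q)}$ subgroups of index $q$. If $F\le S_q$ is transitive, then its normaliser in $S_q$ and $\operatorname{Aut}(F)$ both have order at most $|F|^{O(\log q)}$.*

*Proof.* A subgroup of index $q$ is reached by passing to a maximal subgroup at most $\log q$ times, so (F2) gives the first claim.

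By (F1), a transitive $F$ has a transitive subgroup with at most $\log q$ generators. A normalising permutation is determined by the image of one point and by its conjugates of these generators. The normaliser therefore has order at most $q|F|^{\log q}$.

Finally, $\operatorname{Aut}(F)$ permutes the subgroups of index $q$, and the automorphisms preserving a point stabiliser are induced by the normaliser. ∎

**Lemma B.2.** *Let $L\le\operatorname{Sym}(\Delta)$ be transitive, with $|\Delta|\le\ell$. Let $\mathcal R(L)$ be the set of kernels of the irreducible submodules of $\mathbb C^\Delta$.*

1. *If an irreducible submodule $U$ has kernel $R$, then $\log|L/R|\le\dim U\cdot\log\ell$. Hence $\sum_{R\in\mathcal R(L)}\log|L/R|\le|\Delta|\log\ell$.*
2. *Each $L/R$ acts faithfully on the set of $R$-orbits. Hence $|Z(L/R)|\le\ell$ and $\sum_R\log|\operatorname{Aut}(L/R)|=O(|\Delta|\log^2\ell)$.*
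3. *Every intersection of members of $\mathcal R(L)$ is the intersection of at most $\log\ell$ of those members.*

*Proof.* (1) The orthogonal projections of the points of $\Delta$ span $U$ and are permuted by $L$. An element of $L/R$ is determined by the images of $\dim U$ of them. Distinct kernels belong to non-isomorphic constituents, whose dimensions sum to at most $|\Delta|$.

(2) Functions in $U$ are constant on $R$-orbits. An element fixing every $R$-orbit thus acts trivially on $U$ and lies in $R$. The centre of a transitive group is semiregular, which gives the first bound. Part 1 and Lemma B.1 give the second.

(3) Let $X\trianglelefteq L$. If $X\cap R$ has the same orbits as $X$, then $X$ fixes every $R$-orbit, so $X\le R$ by part 2. Starting from $X=L$, each intersection that reduces $X$ therefore at least halves its orbit size. ∎

Let a finite group $W$ act on finite sets $T$ and $\mathcal E$, with an equivariant surjection $T\to\mathcal E$ whose fibres are $T_e$. A *section* is an element $\tau\in\prod_eT_e$. It is *full* if its stabiliser induces the same permutation group on $\mathcal E$ as $W$ does.

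The antichain argument and the choice of prime in the next proof come from work on induced modules (Bryant et al., 1995; Lucchini et al., 2000).

**Lemma B.3.** *The number of $W$-orbits of full sections is at most $2^{O(\Sigma)}$, where*

$$\Sigma=\sum_{e\in\mathcal E}\frac{\log|T_e|}{\sqrt{\log(2|We|)}}.$$

*Proof.* We specify a section in stages. At each stage we fix, up to the current group, its restriction to an invariant subset or its image in an equivariant quotient. We then replace the group by the stabiliser of this information. The section stays full, and the numbers of choices multiply. In particular, we may assume that $W$ is transitive on $\mathcal E$. The case $m=|\mathcal E|=1$ is immediate.

*Reduction to a $p$-group.* Write $m=\prod p^{a_p}$, and choose $p$ maximising $y=p\sqrt{a_p}$. Then

$$\log m\le y^2\sum_{p'\text{ prime}}\frac{\log p'}{p'^2}=O(y^2).$$

Fix a Sylow $p$-subgroup $P$ of $W$. Its orbits on $\mathcal E$ have size at least $p^{a_p}$. After moving a full section within its $W$-orbit, we may assume that a Sylow $p$-subgroup of its stabiliser lies in $P$. This subgroup and $P$ both map onto Sylow subgroups of the group induced on $\mathcal E$. The section is therefore full for $P$.

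Working again one orbit at a time, it suffices to prove the bound $|T_e|^{1+\omega}$ for a $p$-group $P$ transitive on $\mathcal E$. Here $|\mathcal E|=p^a$ with $a\ge a_p$, and $\omega$ is the largest size of an antichain in $\{0,\dots,p-1\}^a$. Indeed, (F5) gives $1+\omega\le 2\omega=O(p^a/y)$.

*Reduction to fibres of size $p$.* A full section lies within one $P$-orbit on $T$, for which there are at most $|T_e|$ choices. This orbit maps to $\mathcal E$ through at most $\log_p|T_e|$ equivariant maps with fibres of size $p$. It therefore suffices to prove the bound $p^\omega$ when $|T_e|=p$.

In that case we can identify the sections with $\mathbb F_p^{\mathcal E}$ so that $P$ acts affinely, with the permutation action as linear part. The kernel of $P$ on $\mathcal E$ acts by the translations in a submodule $Y$. The orbit of a full section is a $P$-invariant coset of $Y$. The number of these cosets is at most $|X/Y|$, where $X/Y=(\mathbb F_p^{\mathcal E}/Y)^P$ is the fixed submodule for the linear action.

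*The antichain.* The group induced on $\mathcal E$ has a central element of order $p$, which is semiregular. Passing to its orbits and using induction gives coordinates $x_1,\dots,x_a\in\mathbb F_p$ on $\mathcal E$ with two properties:

- every element of $P$ acts by $x_j\mapsto x_j+\phi_j(x_1,\dots,x_{j-1})$ for some functions $\phi_j$;
- for each $i$, some $g_i\in P$ fixes $x_1,\dots,x_{i-1}$ and adds 1 to $x_i$.

Write functions as polynomials of degree less than $p$ in each variable. Order monomials lexicographically, with $x_a$ most significant. If the leading monomial $\mu$ of $f$ is divisible by $x_i$, then $f\circ g_i-f$ has leading monomial $\mu/x_i$. For $f\in X$, this difference lies in $Y$.

Hence every proper divisor of a leading monomial of $X$ is a leading monomial of $Y$. The $\dim(X/Y)$ leading monomials of $X$ that are not leading monomials of $Y$ thus form an antichain, and $|X/Y|\le p^\omega$. ∎

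**Lemma B.4.** *Let $Q$ be a finite group, $Q'$ a subgroup of index at most $n$, and $Z$ a finite $Q$-module. The kernel of restriction $H^2(Q,Z)\to H^2(Q',Z)$ has order at most $|Z|^{(1+\log|Q|)\log n}$.*

*Proof.* We may assume that $Z$ is a $p$-group. Choose Sylow $p$-subgroups $P_0\le P$ of $Q'$ and $Q$. Restriction to $P$ is injective. Also, $P_0$ is joined to $P$ by at most $\log n$ normal inclusions of index $p$. It suffices to bound the restriction kernel for one such inclusion $P'\trianglelefteq\langle P',u\rangle$.

An extension that splits over $P'$ contains $Z\rtimes P'$. It is determined by the conjugation action of a lift $\tilde u$ on this subgroup and by $\tilde u^p$. The action on $Z$ is prescribed. The element $\tilde u^p$ and the images of at most $\log|Q|$ generators of $P'$ are prescribed modulo $Z$. This leaves at most $|Z|^{1+\log|Q|}$ choices. ∎

From now on $n$ is large, $h=\log n$ and $\ell=h^{40}$.

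**Lemma B.5.** *There is a list of at most $2^{O(h^2)}$ groups, each of order at most $2^{O(nh^2/\sqrt\ell)}$, with the following property. For every orbit-minimal $\Gamma\le S_n$ and each orbit $O$, some $K_O\trianglelefteq\Gamma$ has orbits of size at most $\ell$ on $O$, and $\Gamma/K_O$ embeds in a group on the list.*

*Proof.* If $|O|\le\ell$, take $K_O=\Gamma$. Otherwise, a maximal chain of block systems on $O$ has consecutive members with block sizes $a\le\ell<at$. Let $K_O$ be the kernel on the finer system. Then $\bar\Gamma=\Gamma/K_O$ embeds in $P\wr S_u$, where $u=|O|/(at)$ and $P$ is the primitive group of degree $t$ induced within a coarse block.

If $t\le\sqrt\ell$, then $\bar\Gamma$ has degree at most $n/\sqrt\ell$, and a symmetric group suffices. Assume $t>\sqrt\ell$. If $P\not\ge A_t$, then $u\sqrt t\le n/\sqrt\ell$, so (F3) allows us to put $P\wr S_u$ on the list.

Suppose $P\ge A_t$. If $\bar\Gamma$ is faithful on the coarse blocks, it embeds in $S_u$. Otherwise its kernel on them induces at least $A_t$ within each. The derived subgroup of this kernel is subdirect in $A_t^u$. It is therefore a product $T_1\times\dots\times T_s\cong A_t^s$ of diagonal subgroups with disjoint supports, permuted transitively by $\bar\Gamma$.

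Conjugation and the action on coarse blocks embed $\bar\Gamma$ in $(S_t\wr S_s)\times S_u$. This group has the required order once we prove

$$s\binom t2\le2nh.\tag{1}$$

Let $X\trianglelefteq\Gamma$ be the preimage of $A_t^s$. For each of the $n$ points $v$, let $H_v\le A_t^s$ be the image of the stabiliser $X_v$.

Suppose that $H_v\cap T_j$ contains a point stabiliser of $T_j$ for all $v$ and $j$. Let $Q$ be the even part of $\operatorname{AGL}_1(t)$ if $t$ is prime, and of an imprimitive wreath product of two symmetric groups otherwise. Then $Q$ is a proper transitive subgroup of $A_t$ normalised by an odd permutation. Its $S_t$-conjugates are therefore $A_t$-conjugates.

Let $X'$ be the preimage of $Q^s$. Since $Q^sH_v=A_t^s$ for every $v$, the groups $X'$ and $X$ have the same orbits. The Frattini argument gives $\Gamma=N_\Gamma(X')X$. The proper subgroup $N_\Gamma(X')$ then has the same orbits as $\Gamma$, a contradiction.

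By (F4), some $H_v$ thus has index at least $\binom t2$, so $|Xv|\ge\binom t2$. The nonempty set $\{j:T_j\not\le H_v\}$ depends only on the orbit $Xv$. It has at most $2h$ elements. To see this, note that the product of these factors acts faithfully and transitively on the at most $n$ cosets of $H_v$. At most $h$ factors already have a transitive product, since each enlargement of an orbit at least doubles it. The product of the others centralises a transitive group and is semiregular, so there are at most $h$ others.

As $\Gamma$ is transitive on the $s$ factors, $\Gamma v$ contains at least $s/(2h)$ orbits of $X$. This proves (1). ∎

### B.3 Counting orbital partitions

**Proposition B.6.** *Up to relabelling, orbit-minimal groups of degree $n$ with at most $h^3$ orbits have at most $2^{O(\eta(n))}$ orbital partitions.*

*Proof.* Let $\Gamma$ be such a group on $V$, with orbits $O_1,\dots,O_r$. Fix at most $h$ generators by (F1). Put $K=\bigcap_iK_{O_i}$ and $M=\Gamma/K$. Lemma B.5 realises $M$ as a subgroup of a product of $r$ listed groups. Hence

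$$\log|M|=O(n/h^{15}),\tag{2}$$

and there are at most $2^{O(n/h^{14})}$ choices for $M$ together with the images of the generators.

**Step 1: the skeleton.** Call the $K$-orbits *blocks*. Suppose $O_i$ consists of $m_i$ blocks of size $\ell_i\le\ell$. Identify one of them with $\Delta_i=\{1,\dots,\ell_i\}$. Let $M_i$ be its stabiliser in $M$, let $L_i$ be the group induced on it by $K$, and let $N_i$ be the normaliser of $L_i$ in $\operatorname{Sym}(\Delta_i)$.

Choose coset representatives $\sigma_j$ for $M_i$, depending only on $(M,M_i)$. Use lifts of them to $\Gamma$ to identify all blocks of $O_i$ with $\Delta_i$. Through $g\mapsto(gK,g)$, we regard $\Gamma$ as a subgroup of

$$M\times\prod_i(N_i\wr S_{m_i}).$$

A *flag* is a pair $e=(B,R)$, where $B\subseteq O_i$ is a block and $R\in\mathcal R(L_i)$. Put $F_e=L_i/R$. Let $V_e\le\mathbb C^B$ be the sum of the irreducible submodules with kernel $R$. The set $\mathcal E$ of flags has at most $n$ elements, and $\mathbb C^V=\bigoplus_eV_e$.

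Two flags are equivalent if their maps $K\to F_e$ have the same kernel. We call the equivalence classes *ports*. A kernel $R$, its flags and their ports are *light* if $\log|L_i/R|\le h^4$, and *heavy* otherwise.

A block is *small* if $\ell_i\le h^7$, and *large* otherwise. Define $J_i\trianglelefteq N_i$ as follows.

- For small blocks, $J_i=L_i$.
- For large blocks, let $\bar R_i$ be the intersection of the light kernels. Let $J_i$ consist of the elements that fix each $\bar R_i$-orbit and normalise each heavy kernel.

In the second case, $J_i$ acts trivially on every light $V_e$, so it also normalises every light kernel. Thus $J=\prod_iJ_i^{m_i}$ fixes every flag. Put $\widehat\Gamma=\Gamma J$. The *skeleton* consists of $M$, the data $(m_i,\ell_i,L_i)$, the group $\widehat\Gamma$, and the partition into ports.

**Step 2: there are at most $2^{O(n/h)}$ skeletons.** The data $(m_i,\ell_i,L_i)$ take $h^{O(1)}$ bits. To specify $\widehat\Gamma$, we give the action of the generators on each $O_i$ modulo $J$.

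For small blocks, give $M_i$ and the induced homomorphism $\rho_i:M_i\to N_i/L_i$. Suppose an element with image $\sigma\in M$ sends block $j$ to block $j'$. It does so by a permutation whose class modulo $L_i$ is $\rho_i(\sigma_{j'}^{-1}\sigma\sigma_j)$, so these data suffice. The group $M_i$ has at most $\log|M|$ generators. By Lemma B.1 and (2), the total cost is $O(rh^8\log|M|)=O(n/h)$ bits.

For large blocks, Lemma B.2(3) gives $\log|L_i/\bar R_i|\le h^4\log\ell$. By Lemma B.2(1), there are at most $\ell_i\log\ell/h^4$ heavy kernels. Applying Lemma B.1 to the action on the $\bar R_i$-orbits, we get

$$\log|N_i/J_i|=O\big(h^4\log^2\ell+\ell_i\log^2\ell/h^4\big)=O(h^5+\ell_i/h^3).$$

Writing down the generators in $(N_i/J_i)\wr S_{m_i}$ therefore takes $O(hm_i(h^5+\ell_i/h^3))=O(|O_i|/h)$ bits.

The ports form an invariant partition of $\mathcal E$, on which $\widehat\Gamma$ has at most $r\ell$ orbits. Such a partition is generated, under the group, by at most $r\ell(1+h)$ identifications. Indeed, each new identification merges orbits of classes or at least halves the size of one. The ports thus take $h^{O(1)}$ bits.

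Now fix a skeleton. A *realisation* is a group $\Gamma\le\widehat\Gamma$ arising as above with this skeleton, or a $\widehat\Gamma$-conjugate of one. Every realisation has at most $h$ generators and satisfies $\Gamma J=\widehat\Gamma$. Its kernel $K$ over $M$ induces the given groups $L_i$ and the given ports. We may count realisations up to conjugacy.

**Step 3: the orbitals of $K$.** For each port $c$, fix a group $F_c$ isomorphic to the groups $F_e$, $e\in c$. In a realisation, these $F_e$ are all identified with one quotient of $K$. Choosing an isomorphism from that quotient to $F_c$ gives isomorphisms $\tau_e:F_e\to F_c$. Call $\tau=(\tau_e)$ a *gluing* of the realisation. It is a section for the fibres $T_e=\operatorname{Iso}(F_e,F_c)$.

Let $W$ be the group of pairs $(a,\theta)$, where $a\in\widehat\Gamma$ and $\theta$ is a family of isomorphisms $\theta_c:F_c\to F_{ac}$. Conjugation by $a$ induces isomorphisms $a_e:F_e\to F_{ae}$. The group $W$ acts on $\bigsqcup_e T_e$ by

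$$\tau_e\mapsto\theta_c\,\tau_e\,a_e^{-1}.$$

The pair $(a,\theta)$ carries a gluing of $\Gamma$ to a gluing of $a\Gamma a^{-1}$. For $a\in\Gamma$, conjugation on the quotients of $K$ supplies a $\theta$ such that $(a,\theta)$ fixes $\tau$. Since $J$ fixes all flags, every gluing is full.

The orbit of a flag in $O_i$ has size at least $m_i$. By Lemmas B.2(2) and B.3, the logarithm of the number of $W$-orbits of gluings is

$$O\Big(\sum_i\frac{|O_i|\log^2\ell}{\sqrt{\log(2m_i)}}\Big)=O(\eta(n)).\tag{3}$$

Here the orbits with $m_i<\sqrt n$ contribute only $\sqrt n\,h^{O(1)}$.

We may therefore fix the gluing $\tau$. It defines an action of $F_c$ on $V_c=\bigoplus_{e\in c}V_e$, whose image is the image of $K$. Different ports share no irreducible constituent, because their kernels differ. Hence $\tau$ determines

$$\mathcal C=\operatorname{End}_K(\mathbb C^V)=\bigoplus_c\operatorname{End}_{F_c}(V_c)=\mathcal C_{\rm light}\oplus\mathcal C_{\rm heavy}.$$

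The algebra commuting with $\Gamma$ is $\mathcal C_{\rm light}^\Gamma\oplus\mathcal C_{\rm heavy}^\Gamma$, where the superscript denotes fixed points under conjugation. We count these two summands in turn.

**Step 4: the light summand.** Let $A\le\widehat\Gamma$ be the projection of the stabiliser of $\tau$ in $W$. Each $a\in A$ determines its family $\theta$. The group $A$ contains every realisation with gluing $\tau$ and permutes these realisations by conjugation. Let $A_0$ be the kernel of $A\to M$. For any one of these realisations, $A_0=K(A\cap J)$.

Let $y\in A_0$, and let $c$ be a light port. By the definition of $J$, the element $y$ acts on each $V_e$, $e\in c$, as a unique element $y_e\in F_c$. Since $y$ preserves the gluing, conjugation by each $y_e$ equals $\theta_c$. We can thus write

$$y_e=f_cz_e,\qquad f_c\in F_c,\quad z_e\in Z_c:=Z(F_c).$$

The tuple $(z_e)_{e\in c}$ is well defined modulo constant tuples. This gives an $A$-equivariant homomorphism

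$$\psi:A_0\to\prod_{c\text{ light}}\Big(\prod_{e\in c}Z_c\Big)\Big/Z_c .$$

The target is an $M$-module, because $A_0$ acts on each light $F_c$ by inner automorphisms.

Let $A_1$ be the kernel of $\psi$ and $Y$ its image. An element of $A_1$ acts on each light $V_c$ as a single element of $F_c$, so it centralises $\mathcal C_{\rm light}$. Also, $A_1$ contains the group $K$ of every realisation with gluing $\tau$.

Consequently $\Gamma A_1/A_1$ is a complement to $Y$ in $A/A_1$, and it determines $\mathcal C^\Gamma_{\rm light}$. Up to conjugacy there are $|H^1(M,Y)|$ complements. We now bound this number.

Let $\mathcal E_0$ be the set of light flags in small blocks, and write $c(e)$ for the port of $e$. Put

$$I=\prod_{e\in\mathcal E_0}Z_{c(e)},\qquad D=\prod_{c\subseteq\mathcal E_0}Z_c,$$

with $D$ embedded diagonally in $I$. The map $\psi$ vanishes on $K$, and $J$ acts trivially on the light spaces of large blocks. Hence $Y$ is a submodule of $I/D$, say $Y=Y'/D$. The long exact sequences for $Y\le I/D$ and $D\le I$ give

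$$|H^1(M,Y)|\le|(I/Y')^M|\cdot|H^1(M,I)|\cdot\big|\ker\big(H^2(M,D)\to H^2(M,I)\big)\big|.\tag{4}$$

For the first factor, let $Y'\rtimes M$ act on $\bigsqcup_{e\in\mathcal E_0}Z_{c(e)}$, with $Y'$ acting by translations. Each $M$-fixed coset of $Y'$ is an orbit of sections on which $Y'$ is transitive, so these sections are full. Lemmas B.2(1) and B.3 bound the first factor by $2^{O(\eta(n))}$, as in (3).

The group $M$ has at most $rh^7\le h^{10}$ orbits on $\mathcal E_0$, and $|Z_c|\le\ell$. By Shapiro's lemma, $H^1(M,I)$ is a product of at most $h^{10}$ groups $H^1(M_e,Z_{c(e)})$. Each has order at most $\ell^{\log|M|}$, since a cocycle is determined on generators.

Likewise, $H^2(M,D)$ is a product of at most $h^{10}$ groups $H^2(M_c,Z_c)$. On each of them, the map in (4) consists of restrictions to stabilisers $M_e$ with $e\in c$. These have index at most $n$, so Lemma B.4 applies.

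By (2), the logarithm of the product of the last two factors in (4) is $O(h^{12}(1+\log|M|))=O(n/h)$. After conjugation in $A$, there are therefore at most $2^{O(\eta(n))}$ choices for $\mathcal C^\Gamma_{\rm light}$.

**Step 5: the heavy summand.** By Lemma B.2(1), every heavy constituent has dimension greater than $h^4/\log\ell$. Their total multiplicity $w$ is at most $n\log\ell/h^4$. By Schur's lemma, $\mathcal C_{\rm heavy}$ is isomorphic to a unital $*$-subalgebra of the $w\times w$ complex matrices.

A strictly increasing chain of such subalgebras has at most $2w$ steps. To see this, let $s$ be the number of irreducible summands of $\mathbb C^w$, and let $t$ be the sum of the dimensions of their distinct isomorphism types. Enlarging the algebra cannot increase $s$ or decrease $t$. If neither changes, the irreducible modules of the two algebras correspond under restriction, so the algebras have equal dimension. Thus $t-s$ strictly increases along the chain, and it lies between $-w$ and $w$.

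The algebra $\mathcal C_{\rm heavy}$ is spanned by the heavy components of the at most $n^2$ orbital matrices of $K$, which are determined by $\mathcal C$. By the chain bound, we can fix at most $2w$ of these components that generate it as a unital $*$-algebra.

Every element of $\Gamma$ permutes the orbitals of $K$ and preserves the heavy summand. Its action on that summand therefore has at most $(n^2)^{2w}$ possibilities. With at most $h$ generators, there are at most $2^{4wh^2}=2^{O(n/h)}$ choices for $\mathcal C^\Gamma_{\rm heavy}$.

Multiplying the counts in Steps 2–5 proves the proposition. ∎

### B.4 Counting graphs

Let $G$ have $r$ vertex orbits, of sizes $n_1,\dots,n_r$. Choose an orbit-minimal $\Gamma\le\operatorname{Aut}(G)$ with these orbits.

If $r\le h^3$, Proposition B.6 leaves at most $2^{O(\eta(n))}$ choices for its orbital partition, up to relabelling. If $r>h^3$, then (F1) leaves at most $(n!)^h\le2^{nh^2}\le2^{rn/h}$ choices for $\Gamma$ itself. In both cases the number is at most $2^{O(r\eta(n))}$.

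The edge set of $G$ is a union of $\Gamma$-orbits on unordered pairs. There are at most $n_i$ such orbits within the $i$-th vertex orbit, and at most $\min(n_i,n_j)$ between the $i$-th and $j$-th. Their total number is at most

$$n+\sum_{i<j}\frac{n_i+n_j}{2}=\frac{(r+1)n}{2}.$$

Each orbital partition therefore gives at most $2^{(r+1)n/2}$ graphs. This proves Theorem 3.2. ∎
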